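\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[scale=0.75]{geometry}
\usepackage{titlesec}
\usepackage{hyperref}

\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}[.]
\titlespacing*{\subsection}{0pt}{1.2ex plus .3ex}{0.6em}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\inprod}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
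\newcommand{\hatx}{\hat{x}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Cnoise}{C_{\mathrm{noise}}}
\newcommand{\rowsp}{\mathcal{R}(\mathbf{A}^\top)}

\title{A Short Proof of Exact Recovery for the\\ Adaptive Averaged Bregman--Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive averaged Bregman--Kaczmarz method solves a linear system whose right-hand side can be read only through independent noisy queries. Tondji, Mahamat and Tondji bounded its mean squared error by an explicit sequence that decreases to zero. We prove their theorem, with the same step sizes and constants, in about a page, starting from the definition of strong convexity. The proof computes two moments of a single noisy draw and then runs one induction. A sign condition, which the original proof needs but does not check, follows by setting the noise to zero. The same device shows that the bound is monotone in the batch size for all admissible weights. We also obtain the Lambert-$W$ rate from a telescoping sum, without a differential equation.
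\end{abstract}

\section{Introduction}\label{sec:intro}
Large linear inverse problems are often solved by visiting a few equations at a time, as in the method of Kaczmarz~\cite{Kac} and its randomized form~\cite{SV}. The Bregman--Kaczmarz method~\cite{LSW,SL} takes these steps in a dual variable, which lets a convex function $f$ select the solution
\begin{equation}\label{eq:PB}
  \hatx=\argmin_{x\in\RR^n} f(x)\quad\text{subject to}\quad \bA x=b .
\end{equation}
If every reading of $b$ carries new, centered noise, a decreasing step size can average that noise away. Tondji, Mahamat and Tondji~\cite{TMT} combine such a step size with weighted mini-batches in their Adaptive Averaged Bregman--Kaczmarz (AABK) method. Their main result~\cite[Theorem~2.1]{TMT} is an explicit bound showing that the iterates converge to $\hatx$ in mean square. This note gives a simpler proof of it.

\subsection{Problem statement}\label{sec:problem}
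Let $\bA\in\RR^{m\times n}$ have nonzero rows $a_1^\top,\dots,a_m^\top$, let $\bA x=b$ be consistent, and let $f:\RR^n\to\RR$ be $1$-strongly convex for the Euclidean norm $\norm{\cdot}$. A \emph{draw} selects a row $i$ with probability $p_i$ and returns $b_i+\varepsilon$, where
\begin{equation}\label{eq:noise}
  \EE[\varepsilon\mid i]=0,\qquad \EE[\varepsilon^2\mid i]=\sigma_i^2 .
\end{equation}
The pairs $(i,\varepsilon)$ of different draws are independent. The task is to compute $\hatx$ from such draws.

\subsection{Related work}\label{sec:related}
We group the earlier work by the part of the argument that it supplies.

\emph{Bregman geometry and averaging.} The error bound assumed below goes back to Sch\"opfer and Lorenz~\cite{SL}. Moorman et al.~\cite{MTMN} computed the moments of an averaged Kaczmarz step and coupled the weights to the sampling probabilities. Tondji and Lorenz~\cite{TL} extended this to sparse Kaczmarz. The matrix $\bT$ and the noiseless one-step bound appear in their Lemma~4.6.

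\emph{Adaptive step sizes.} The step-size rule and its Lambert-$W$ bound originate with Marshall and Mickelin~\cite{MM}. Tondji, Tondji and Lorenz~\cite{TTL} transferred both to the Bregman setting, using the smoothness of the conjugate $f^*$ as we do. Whiting~\cite{Whi} applies the same schedule to Euclidean least squares. The proofs in~\cite{MM,TTL,TMT} share one plan: unroll a one-step bound, minimize over the step size, and compare the resulting recursion with a differential equation.

\emph{Stochastic approximation.} Controlling a smooth Lyapunov function by two moments of a random direction is classical~\cite[Chapter~2]{Pol}. So is checking a proposed error bound by induction; see, for example,~\cite{BCN,OP}. We borrow both techniques.

\emph{Where this paper sits.} The only earlier proof of the theorem known to us is that of~\cite{TMT}. We keep its Lyapunov function. Our one-step bound~\eqref{eq:onestep} is its Lemma~4.2, and our identity~\eqref{eq:identity} occurs in its Appendix~D; both are proved here in full. The table shows which steps are removed or replaced.
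\begin{center}
\small
\begin{tabular}{lll}
\toprule
Step & In~\cite{TMT} & Here\\
\midrule
second moment & clean, noisy and cross terms of the batch & moments of one draw\\
from one step to $k$ steps & unrolled sum of products, minimization & one induction\\
contraction factor $\ge0$, $\beta_k>0$ & not checked & set the noise to zero\\
$\beta_k\to0$ & asserted, then bounded through an ODE & limit in the recursion\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contribution.}
\begin{enumerate}
  \item We give a short, complete proof of the convergence theorem for AABK (Theorem~\ref{thm:main}). It occupies \S\ref{sec:basic}, \S\ref{sec:onestep} and \S\ref{sec:thmproof}, and uses no result from the Kaczmarz literature.
  \item From the same formulas we deduce monotonicity in the batch size for all coupled weights (Proposition~\ref{prop:tau}) and the Lambert-$W$ rate (Corollary~\ref{cor:rate}). The proof of the theorem needs neither.
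\end{enumerate}

\section{Results}\label{sec:results}
Row $i$ has a weight $w_i>0$. As in~\cite{TMT}, put $\mathbf{D}=\Diag(\norm{a_i})$, $\mathbf{P}=\Diag(p_i)$, $\bW=\Diag(w_i)$ and $\mathbf{\Sigma}=\Diag(\sigma_i^2)$, and require for some $\alpha>0$ the coupling
\begin{equation}\label{eq:coupling}
  \frac{p_iw_i}{\norm{a_i}^2}=c:=\frac{\alpha}{\norm{\bA}_F^2},\qquad i=1,\dots,m .
\end{equation}

\subsection{The algorithm}
Fix a batch size $\tau\ge1$ and a starting point $x_0^*$, and let $x_0=\nabla f^*(x_0^*)$. Iteration $k$ makes $\tau$ new draws $(i_1,\varepsilon_1),\dots,(i_\tau,\varepsilon_\tau)$ and computes
\begin{equation}\label{eq:update}
  d_k=\frac1\tau\sum_{j=1}^{\tau}w_{i_j}\frac{\inprod{a_{i_j}}{x_k}-b_{i_j}-\varepsilon_j}{\norm{a_{i_j}}^2}\,a_{i_j},
  \qquad x_{k+1}^*=x_k^*-\eta_kd_k,\qquad x_{k+1}=\nabla f^*(x_{k+1}^*).
\end{equation}

\subsection{Main convergence theorem}
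Define
\[
  \bT=\frac1{2\tau}\bW+\frac c2\Big(1-\frac1\tau\Big)\bA\bA^\top,\qquad
  \Cnoise=\Tr(\mathbf{P}\bW^2\mathbf{\Sigma}\mathbf{D}^{-2})=\sum_{i=1}^m\frac{p_iw_i^2\sigma_i^2}{\norm{a_i}^2}.
\]
The Bregman distance $D_f$ and the error-bound constant $\gamma$ are defined in \S\ref{sec:basic}. We write $\rowsp$ for the row space of $\bA$.

\begin{theorem}[{\cite[Theorem~2.1]{TMT}}]\label{thm:main}
Suppose that~\eqref{eq:coupling} and Assumption~\ref{ass:eb} hold, and that $x_0^*\in\rowsp$, $x_0\ne\hatx$ and $\Cnoise>0$. Run~\eqref{eq:update} with
\begin{equation}\label{eq:eta}
  \eta_k=\frac{\alpha\gamma\beta_k}{1+2\alpha\gamma\smax(\bT)\beta_k},\qquad
  \beta_{k+1}=\beta_k\Big(1-\frac{\alpha\gamma\eta_k}{2}\Big),\qquad
  \beta_0=\frac{\tau D_f^{x_0^*}(x_0,\hatx)}{\Cnoise}.
\end{equation}
Then the deterministic sequence $(\beta_k)$ decreases strictly to zero, and for every $k\ge0$,
\begin{equation}\label{eq:main}
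  \EE\norm{x_k-\hatx}^2\le\frac{2\Cnoise}{\tau}\,\beta_k .
\end{equation}
Hence $x_k\to\hatx$ in mean square.
\end{theorem}

\paragraph{Interpretation of the hypotheses.}
The conditions on $x_0^*$, $x_0$ and $\Cnoise$ are implicit in~\cite{TMT}, and none can be dropped. If $\Cnoise=0$, then $\beta_0$ is undefined. If $x_0=\hatx$, then $\beta_k=\eta_k=0$ for all $k$, so~\eqref{eq:main} is trivial but the decrease is not strict. Finally, take $\bA=(1\ \ 0)$, $b=0$, $f=\frac12\norm{\cdot}^2$ and $x_0^*=(0,1)^\top\notin\rowsp$. All other hypotheses can be met, yet the second coordinate of $x_k$ stays equal to $1$ while $\hatx=0$.

\subsection{Monotonicity in the batch size}
\begin{proposition}\label{prop:tau}
In the setting of Theorem~\ref{thm:main}, we have $\bW\succeq c\bA\bA^\top$. With all other data fixed, both $\smax(\bT)$ and the right-hand side of~\eqref{eq:main}, for each $k$, are nonincreasing in $\tau$.
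\end{proposition}

For general weights, \cite[Proposition~2.2]{TMT} proves monotonicity of an upper bound on $\smax(\bT)$, assuming $\smax(\bW)\ge c\,\smax^2(\bA)$, and warns that $\smax(\bT)$ itself might not be monotone. Proposition~\ref{prop:tau} shows that the assumption always holds and that the upper bound is not needed.

\subsection{Decay of the error}
Let $W_0$ be the inverse of $y\mapsto ye^y$ on $(0,\infty)$. The following is the Lambert-$W$ bound of~\cite[Corollary~2.4]{TMT}, written in terms of $\beta_k$.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $y_0=1/(2\alpha\gamma\smax(\bT)\beta_0)$ and $v=\alpha\gamma/(4\smax(\bT))$. Then
\[
  \beta_k\le\frac{1}{2\alpha\gamma\smax(\bT)\,W_0(y_0e^{y_0+vk})}\qquad\text{for all }k\ge0 .
\]
\end{corollary}

\section{Basic notions}\label{sec:basic}
That $f$ is $1$-strongly convex means
\[
  f(y)\ge f(x)+\inprod{z}{y-x}+\tfrac12\norm{y-x}^2\qquad\text{for all }x,y\in\RR^n,\ z\in\partial f(x).
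\]
The conjugate $f^*(z)=\max_y\{\inprod zy-f(y)\}$ is then finite and differentiable, the maximum is attained at $x=\nabla f^*(z)$, and $z\in\partial f(x)$; see~\cite{Roc}. For this $x$, the Bregman distance $D_f^z(x,\hatx)=f(\hatx)-f(x)-\inprod{z}{\hatx-x}$ therefore equals
\[
  \Phi(z):=\max_y\big\{f(\hatx)-f(y)+\inprod{z}{y-\hatx}\big\}.
\]
By strong convexity, the expression in braces is at most $\Phi(z)-\frac12\norm{y-x}^2$. Taking $y=\hatx$ in this inequality gives
\begin{equation}\label{eq:lower}
  \tfrac12\norm{x-\hatx}^2\le\Phi(z).
\end{equation}
Adding $\inprod{h}{y-\hatx}$ to both sides of the same inequality and maximizing over $y$ gives
\begin{equation}\label{eq:smooth}
  \Phi(z+h)\le\Phi(z)+\inprod{h}{x-\hatx}+\tfrac12\norm h^2\qquad\text{for all }h\in\RR^n .
\end{equation}
In this notation, the error bound of~\cite[Assumption~3.2]{TMT} reads as follows.

\begin{assumption}[Error bound]\label{ass:eb}
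There is $\gamma>0$ such that $\norm{\bA x-b}^2\ge\gamma\norm{\bA}_F^2\,\Phi(z)$ whenever $z\in\rowsp$ and $x=\nabla f^*(z)$.
\end{assumption}

\section{Proofs}\label{sec:proofs}
We work under the hypotheses of Theorem~\ref{thm:main} and abbreviate
\[
  \mu=\alpha\gamma,\qquad s=\smax(\bT)>0,\qquad \nu=\Cnoise/\tau,\qquad \rho(\eta)=1-\mu\eta(1-s\eta).
\]

\subsection{The expected one-step bound}\label{sec:onestep}
\begin{lemma}\label{lem:onestep}
Let $z\in\rowsp$ and $0\le\eta\le1/s$, and let $d$ be the direction in~\eqref{eq:update} formed at $x=\nabla f^*(z)$. Then
\begin{equation}\label{eq:onestep}
  \EE\,\Phi(z-\eta d)\le\rho(\eta)\,\Phi(z)+\tfrac12\nu\eta^2 .
\end{equation}
Moreover, $\rho(\eta)\ge0$.
\end{lemma}

\begin{proof}
Put $r=\bA x-b=\bA(x-\hatx)$. A draw $(i,\varepsilon)$ contributes $g=w_i(r_i-\varepsilon)a_i/\norm{a_i}^2$. By~\eqref{eq:noise} and~\eqref{eq:coupling},
\begin{equation}\label{eq:moments}
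  \EE g=c\bA^\top r,\qquad
  \EE\norm g^2=\sum_{i=1}^m\frac{p_iw_i^2(r_i^2+\sigma_i^2)}{\norm{a_i}^2}=c\inprod{r}{\bW r}+\Cnoise .
\end{equation}
Since $d$ is the average of $\tau$ independent contributions, $\EE\inprod{d}{x-\hatx}=c\norm r^2$ and
\[
  \EE\norm d^2=\tfrac1\tau\,\EE\norm g^2+\big(1-\tfrac1\tau\big)\norm{\EE g}^2=2c\inprod{r}{\bT r}+\nu\le2sc\norm r^2+\nu .
\]
So~\eqref{eq:smooth} with $h=-\eta d$ yields
\[
  \EE\,\Phi(z-\eta d)\le\Phi(z)-\eta(1-s\eta)\,c\norm r^2+\tfrac12\nu\eta^2 .
\]
Assumption~\ref{ass:eb} says that $c\norm r^2\ge\mu\Phi(z)$, and~\eqref{eq:onestep} follows.

This computation also applies to noiseless draws with the same $p_i$ and $w_i$, for which $\nu=0$ and $\rho$ is unchanged. As $\Phi\ge0$, it then gives $0\le\rho(\eta)\Phi(x_0^*)$. By~\eqref{eq:lower} we have $\Phi(x_0^*)>0$, so $\rho(\eta)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:thmproof}
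We show by induction that
\begin{equation}\label{eq:claim}
  \beta_k>0\qquad\text{and}\qquad \EE\,\Phi(x_k^*)\le\nu\beta_k .
\end{equation}
The case $k=0$ holds by the choice of $\beta_0$. If~\eqref{eq:claim} holds for $k$, then~\eqref{eq:eta} gives $0<\eta_k<1/s$ and $(1+2\mu s\beta_k)\eta_k=\mu\beta_k$. Hence
\begin{equation}\label{eq:identity}
  \rho(\eta_k)\beta_k+\tfrac12\eta_k^2
  =\beta_k-\mu\beta_k\eta_k+\tfrac12(1+2\mu s\beta_k)\eta_k^2
  =\beta_{k+1}.
\end{equation}
Since $\rho(\eta_k)\ge0$, this shows that $\beta_{k+1}>0$. Every update is a combination of rows, so $x_k^*\in\rowsp$. The new draws are independent of $x_k^*$, so we may apply~\eqref{eq:onestep} conditionally on $x_k^*$:
\[
  \EE\,\Phi(x_{k+1}^*)\le\rho(\eta_k)\,\EE\,\Phi(x_k^*)+\tfrac12\nu\eta_k^2
  \le\nu\big(\rho(\eta_k)\beta_k+\tfrac12\eta_k^2\big)=\nu\beta_{k+1}.
\]
This proves~\eqref{eq:claim}, which implies~\eqref{eq:main} by~\eqref{eq:lower}.

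Finally, $\beta_k-\beta_{k+1}=\mu^2\beta_k^2/(2+4\mu s\beta_k)>0$. Thus $\beta_k$ decreases strictly to some $\ell\ge0$, and letting $k\to\infty$ in this equation gives $\ell=0$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tau}}
The formulas~\eqref{eq:moments} hold for every $r\in\RR^m$. With zero noise, the inequality $\norm{\EE g}^2\le\EE\norm g^2$ says that $c\bA\bA^\top\preceq\bW$. Consequently
\[
  2\bT=c\bA\bA^\top+\tfrac1\tau\big(\bW-c\bA\bA^\top\big)
\]
is nonincreasing in $\tau$ in the semidefinite order, and so $s$ is nonincreasing.

Let $B_k=\nu\beta_k$, and mark by primes the quantities for a batch size $\tau'\ge\tau$. Then $\rho'\le\rho$, $\nu'\le\nu$ and $B_0'=B_0$. The quadratic $\eta\mapsto\rho'(\eta)B_k'+\frac12\nu'\eta^2$ is smallest at $\eta_k'$, where it equals $B_{k+1}'$ by~\eqref{eq:identity}. If $B_k'\le B_k$, evaluating it at $\eta_k$ and using $\rho(\eta_k)\ge0$ gives
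\[
  B_{k+1}'\le\rho'(\eta_k)B_k'+\tfrac12\nu'\eta_k^2\le\rho(\eta_k)B_k+\tfrac12\nu\eta_k^2=B_{k+1}.
\]
By induction, $B_k'\le B_k$ for all $k$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}
Put $y_k=1/(2\mu s\beta_k)$ and $t_k=\mu\eta_k/2=v/(1+y_k)$. By Theorem~\ref{thm:main} we have $0<t_k<1$, and~\eqref{eq:eta} reads $y_{k+1}=y_k/(1-t_k)$. Therefore
\[
  y_{k+1}-y_k\ge t_ky_k,\qquad \ln y_{k+1}-\ln y_k\ge t_k .
\]
The right-hand sides add up to $v$, so $y_k+\ln y_k\ge y_0+\ln y_0+vk$. Exponentiating and applying the increasing function $W_0$ gives $y_k\ge W_0(y_0e^{y_0+vk})$, which is the claim. \hfill$\square$

\section{Conclusion}
The convergence theorem for AABK follows from comparing two recursions. The expected Bregman distance satisfies the affine inequality~\eqref{eq:onestep}, and by~\eqref{eq:identity} the claimed bound satisfies the same relation with equality. The noiseless case shows that their common slope is nonnegative, so the distance never overtakes the bound. The step sizes are those of~\cite{TMT} and still depend on $\gamma$ and $\beta_0$. We have not addressed the estimation of these two quantities from data.

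\end{document}
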